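\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\done}{\hfill$\Box$\par\medskip}

\title{The Non-Bayesian Restless Multi-Armed Bandit:\\ a Short Proof of Near-Logarithmic Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a basic restless bandit model of spectrum access, a user senses one of $N$ channels per slot, and the channels are independent two-state Markov chains with a common, unknown transition matrix. Dai, Gai, Krishnamachari and Zhao proposed choosing between two sensing policies by an upper confidence index, in blocks of growing length. For $N=2,3$ they proved that the regret against the optimal known-model policy is $O(G(n)\ln n)$, where $G(n)$ is the block length at time $n$. We give a short proof of this theorem, for the same algorithm, that uses no Chernoff--Hoeffding inequality and no union bound. Because the blocks grow, a second-moment estimate shows that each block average is accurate on its own. One random variable of finite mean then bounds the number of blocks in which an index can mislead, and the remaining mistakes are counted deterministically. The proof covers every transition matrix and every positive exploration constant.
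\end{abstract}

\section{Introduction}

A multi-armed bandit problem asks a player to choose repeatedly among several sources of random reward. In the restless version~\cite{Whittle}, each source is a Markov chain that moves whether or not it is chosen. Optimal play is intractable in general even for known chains~\cite{PT}. When the chains are unknown, the problem is called non-Bayesian, and a policy is judged by its regret: the expected reward it loses against an optimal player who knows the model.

Dai, Gai, Krishnamachari and Zhao~\cite{DGKZ} obtained near-logarithmic regret for a channel sensing problem in which one of two fixed policies is always optimal. Their proof rests on two lemmas, which are proved in the long version~\cite{DGKZlong}. One extends the Chernoff--Hoeffding bound to variables with drifting conditional means. The other bounds the transient of a policy by diagonalizing a $2^N\times 2^N$ matrix. The main argument then introduces four thresholds $q,\alpha,\beta,\gamma$, shows that both policies are played often enough to pass them, and sums tail probabilities over three indices. This is the simplest earlier proof of the theorem that we know.

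We give a proof that needs none of these devices. Its tools are a one-step coupling, a second-moment estimate and the ratio test. The only result about the model that we import is the optimality of myopic sensing for known parameters~\cite{ZKL,Ahmad}, which identifies the benchmark here just as it does in~\cite{DGKZ}. The proof also gives a little more. It allows any exploration constant $L>0$, where \cite{DGKZ} takes $L=3$ and \cite{DGKZlong} takes $L>2$. It shows that the reward gap between the two policies, by which the earlier proofs divide, is positive outside a few degenerate cases, and it treats those cases too.

Several ingredients come from earlier work. The comparison of two indices is that of Auer \emph{et al.}~\cite{Auer}. Cowan and Katehakis~\cite{CK} analyze index policies along sample paths from the law of large numbers; their bounds hold almost surely with random constants, while we need a constant of finite mean. The chain of ordered channel states is from~\cite{ZKL}, and the coupling is Doeblin's. The telescoping sum that converts mistakes into regret is the performance-difference argument~\cite{KL}; a slot-by-slot form for myopic policies appears in~\cite[Lemma~1]{Barak}.

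Related problems have been studied by other methods. Mazumdar \emph{et al.}~\cite{Mazumdar} analyze blockwise selection among policies through the Azuma--Hoeffding inequality. Ortner \emph{et al.}~\cite{Ortner} and Barak \emph{et al.}~\cite{Barak} treat more general restless bandits with different algorithms, which estimate the transition probabilities.

\section{A Sample-Path Approach to the Regret Bound}

The algorithm of~\cite{DGKZ} treats the average reward of a block as one sample of the policy used in that block. The earlier proofs use the growth of the blocks to make the \emph{bias} of a sample small. They leave its fluctuation to be cancelled by other samples, and this is what calls for a concentration inequality.

A long block, however, also has small fluctuation. The expected \emph{absolute} error of a sample tends to zero, whatever happened before it. We can therefore add up absolute errors and dispense with cancellation. If $d_1,d_2,\dots$ are these errors, the series
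\[
\sum_{s\ge1}\exp\Big(\frac1L\sum_{r\le s}(d_r-\varepsilon)\Big)
\]
has finite mean for all $\varepsilon,L>0$. Once the clock exceeds the value of this series, it exceeds every term, and taking logarithms shows that all confidence bounds hold to within $\varepsilon$.

\section{The Spectrum Access Problem}

There are $N\ge2$ independent channels. Each is a Markov chain on $\{0,1\}$ with transition matrix $\bP=(p_{ab})$, and channel $k$ starts in state $1$ with probability $\omega_k$. Write $\Omega=(\omega_1,\dots,\omega_N)$ and
\[
\lambda=p_{11}-p_{01}.
\]
A channel in state $a$ is thus in state $1$ one slot later with probability $p_{01}+\lambda a$. In slot $t$ the user senses one channel, observes its state $Y_t$, and receives $Y_t$ as reward. The regret of a policy $\pi$ after $n$ slots is
\[
R(\bP,\Omega,n)=\max_{\sigma}\E^{\sigma}\sum_{t=1}^nY_t-\E^{\pi}\sum_{t=1}^nY_t ,
\]
where $\sigma$ ranges over sensing policies that may depend on $\bP$.

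\section{Sensing with Two Candidate Policies}

Both candidate policies keep the channels in a list and sense the channel at its head. The list starts in decreasing order of $\omega_k$ and is updated after each observation.
\begin{itemize}
\item \textbf{Policy $\pi_1$:} after a $1$, keep the list; after a $0$, move the head to the tail.
\item \textbf{Policy $\pi_2$:} after a $1$, reverse the list; after a $0$, keep the head and reverse the rest.
\end{itemize}
These are the two policies of~\cite{DGKZ}, in the list form of~\cite[Corollary~1]{ZKL} and~\cite[Section~III-B]{Ahmad}. Let $\pi_*$ be $\pi_1$ if $\lambda\ge0$ and $\pi_2$ if $\lambda<0$, and let $\pi_\circ$ be the other one. Then $\pi_*$ is the myopic policy.

\begin{fact}[\cite{ZKL,Ahmad}]\label{fact}
If $N\in\{2,3\}$ or $\lambda\ge0$, then $\pi_*$ maximizes $\E\sum_{t=1}^nY_t$ for every $\Omega$ and every $n$.
\end{fact}

Fix $L>0$ and a non-decreasing sequence of positive integers $K_i\to\infty$. Time is divided into blocks, the $i$th of length $K_i$. Let $A_{j,r}$ be the average reward in the $r$th block given to $\pi_j$, and let $\bar A_j(s)=\frac1s\sum_{r=1}^sA_{j,r}$. Algorithm~\ref{alg} with $L=3$ is the algorithm of~\cite{DGKZ}.

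\begin{algorithm}[ht]
\caption{The sensing policy of Dai, Gai, Krishnamachari and Zhao}\label{alg}
\begin{algorithmic}[1]
\State Use $\pi_1$ in block $1$ and $\pi_2$ in block $2$.
\For{$i=3,4,\dots$}
\State Let $s_j$ be the number of earlier blocks given to $\pi_j$, for $j=1,2$.
\State In block $i$, use a policy $\pi_j$ that maximizes the index $\bar A_j(s_j)+\sqrt{L\ln n_i/s_j}$.
\EndFor
\end{algorithmic}
\end{algorithm}

The clock $n_i$ may be the elapsed time $K_1+\dots+K_{i-1}$, or the value $K_1+\dots+K_i-K_3$ produced by the pseudocode in~\cite{DGKZ}. We use only that
\begin{equation}\label{clock}
i-1\le n_i\le K_1+\dots+K_i .
\end{equation}
A policy selected twice in a row continues without interruption, as the analysis in~\cite{DGKZ} assumes. That paper does not specify what happens to the list when the policy changes. By default we pass it on as it stands. We also consider \emph{rearranging} it at such changes by any rule based on past observations, for example by resetting it or by rebuilding it from the times of the last visits.

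\section{Regret Analysis}

Let $I$ be the index of the block that contains slot $n$, and put $G(n)=K_I$. The following is Theorem~1 of~\cite{DGKZ}, extended to all $L>0$.

\begin{theorem}\label{main}
Let $N\in\{2,3\}$, and fix $L$ and $\{K_i\}$ as above. For every $\bP$ there are constants $Z_1,\dots,Z_4$ such that, for all $\Omega$ and all $n\ge1$, Algorithm~\ref{alg} satisfies
\[
R(\bP,\Omega,n)\le Z_1G(n)\ln n+Z_2\ln n+Z_3G(n)+Z_4 .
\]
If $\bP$ is not the identity matrix, the same bound holds under every rule for rearranging the list.
\end{theorem}

We use two lemmas, which are proved in the appendix together with the theorem. Call $\bP$ \emph{regular} if it is irreducible and aperiodic and $\lambda\ne0$. This is the main case; the other matrices are handled at the end of the appendix.

Let $X(t)\in\{0,1\}^N$ be the vector of channel states in slot $t$, read in list order, so that $Y_t=X_1(t)$. Under either policy $X(t)$ is a Markov chain: its coordinates are permuted according to $X_1(t)$, and then each moves independently according to $\bP$. Write $\E^j_x$ for expectation under $\pi_j$ with $X(1)=x$. The first lemma says that each policy has a bounded transient and that $\pi_*$ is strictly better.

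\begin{lemma}\label{chain}
If $\bP$ is regular, there are $U_1,U_2\in[0,1]$ and $C<\infty$, depending only on $\bP$ and $N$, such that $\Delta:=U_*-U_\circ>0$ and
\begin{equation}\label{transient}
\Big|\E^j_x\sum_{t=1}^m(Y_t-U_j)\Big|\le C\qquad\text{for all } j,\ x \text{ and } m .
\end{equation}
\end{lemma}

The second lemma says that all confidence bounds hold after a random time of finite mean.

\begin{lemma}\label{conf}
Assume \eqref{transient}, let $\varepsilon>0$, and run Algorithm~\ref{alg}. There is a random variable $W\ge2$ such that every average $\bar A_j(s)$ formed during the run satisfies
\begin{equation}\label{valid}
|\bar A_j(s)-U_j|\le\varepsilon+\sqrt{L\ln\nu/s}\qquad\text{for all }\nu\ge W .
\end{equation}
Moreover $\E W\le D$, where $D<\infty$ depends only on $C$, $\varepsilon$, $L$ and $\{K_i\}$.
\end{lemma}

For regular $\bP$ we take $\varepsilon=\Delta/4$ and obtain the explicit bound
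\begin{equation}\label{explicit}
R(\bP,\Omega,n)\le\big(\Delta G(n)+3C\big)\Big(\frac{16L\ln n}{\Delta^2}+D+2\Big).
\end{equation}

\noindent\textbf{Remark 1.} As in~\cite{DGKZ}, the sequence $\{K_i\}$ is a fixed part of the algorithm, and it is in this sense that the constants depend only on $\bP$. All four constants of~\cite{DGKZ} involve the sequence, through the threshold $q$. In \eqref{explicit} only $Z_3$ and $Z_4$ do.

\medskip
\noindent\textbf{Remark 2.} When $|\lambda|<1$, the restriction on $N$ enters only through Fact~\ref{fact}. For such channels the bound therefore holds for every $N$ against the myopic policy, and also against the optimal policy if $\lambda\ge0$. This recovers the extension noted in~\cite{DGKZ}.

\section{Appendix}

\noindent\textbf{Proof of Lemma~\ref{chain}.}
Since $\bP$ is irreducible and aperiodic, some state $b$ has $0<p_{bb}<1$, and then row $b$ and column $b$ of $\bP$ are positive. Under either policy, $X$ therefore moves from any state to $(b,\dots,b)$ with probability at least $\delta=\min(p_{0b},p_{1b})^N>0$, and from there to every state with positive probability. So under $\pi_j$ it has a stationary law $\mu_j$ of full support. Put $U_j=\mu_j(X_1=1)$.

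Couple a copy started at $x$ with a stationary copy, so that at each step they jump together to $(b,\dots,b)$ with probability at least $\delta$, and stay together once they meet. This gives $|\E^j_xY_t-U_j|\le(1-\delta)^{t-1}$, so \eqref{transient} holds with $C=1/\delta$.

For the gap, consider the channel that will be sensed in the next slot. Its present state is $X_1+\mathbf 1\{X_1=0,X_2=1\}$ under $\pi_1$, and $X_1-\mathbf 1\{X_1=1,X_N=0\}$ under $\pi_2$. Let $a_1,a_2>0$ be the probabilities of these two events under $\mu_1$ and $\mu_2$ respectively. By stationarity,
\[
U_1=p_{01}+\lambda(U_1+a_1),\qquad U_2=p_{01}+\lambda(U_2-a_2).
\]
Hence $(1-\lambda)(U_1-U_2)=\lambda(a_1+a_2)$, so $U_1-U_2$ is nonzero and has the sign of $\lambda$. \done

\noindent\textbf{Proof of Lemma~\ref{conf}.}
First run $\pi_j$ alone and put $\xi_t=Y_t-U_j\in[-1,1]$. By the Markov property and \eqref{transient},
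\begin{equation}\label{second}
\E^j_x\Big(\sum_{t=1}^m\xi_t\Big)^2\le2\sum_{t=1}^m\E^j_x\bigg[\xi_t\;\E^j_x\Big[\sum_{u=t}^m\xi_u\,\Big|\,X(t)\Big]\bigg]\le2Cm .
\end{equation}
So from any starting state, the average over $m$ slots has mean absolute error at most $\sqrt{2C/m}$.

Now run the algorithm. Let $d_{j,r}=|A_{j,r}-U_j|\in[0,1]$, with $d_{j,r}=0$ if $\pi_j$ never receives an $r$th block, and define
\[
W=2+\sum_{j=1}^2\sum_{s\ge1}\exp\Big(\frac1L\sum_{r=1}^s(d_{j,r}-\varepsilon)\Big).
\]
If $\nu\ge W$, every term of the series is at most $\nu$, so $\sum_{r\le s}(d_{j,r}-\varepsilon)\le L\ln\nu$. Therefore
\[
|\bar A_j(s)-U_j|-\varepsilon\le\min\{1,\,L\ln\nu/s\}\le\sqrt{L\ln\nu/s},
\]
which is \eqref{valid}.

It remains to bound $\E W$. The $r$th block of $\pi_j$ is assigned before it starts and has length at least $K_r$. Conditioning on the whole history at its start, including the channel states, and applying \eqref{second} gives
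\[
\E[d_{j,r}\mid d_{j,1},\dots,d_{j,r-1}]\le\sqrt{2C/K_r}.
\]
By convexity, $e^{d/L}\le1+e^{1/L}d$ for $d\in[0,1]$. Successive conditioning now yields
\[
\E W\le2+2\sum_{s\ge1}\ \prod_{r=1}^se^{-\varepsilon/L}\Big(1+e^{1/L}\sqrt{2C/K_r}\Big)=:D .
\]
Since $K_r\to\infty$, the ratio of consecutive terms tends to $e^{-\varepsilon/L}<1$, so $D<\infty$. \done

\noindent\textbf{Proof of Theorem~\ref{main} for regular $\bP$.}
Call a block \emph{wrong} if the algorithm gives it to $\pi_\circ$. Let $T$ be the number of wrong blocks among the first $I$.

\smallskip
\emph{The number of wrong blocks.} Apply Lemma~\ref{conf} with $\varepsilon=\Delta/4$. Suppose block $i$ is wrong and $W+1\le i<I$, and let $s\ge1$ be the number of earlier wrong blocks. Then $i\ge3$, and $W\le n_i\le n$ by \eqref{clock}. Using \eqref{valid} with $\nu=n_i$ for both policies,
\[
U_*-\varepsilon\ \le\ \text{index of }\pi_*\ \le\ \text{index of }\pi_\circ\ \le\ U_\circ+\varepsilon+2\sqrt{L\ln n/s}.
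\]
Thus $s\le16L\ln n/\Delta^2$. Different wrong blocks have different values of $s$, and at most $W+2$ of the first $I$ blocks lie outside the range considered. Hence
\begin{equation}\label{count}
T\le16L\ln n/\Delta^2+W+2 .
\end{equation}

\emph{The cost of a wrong block.} Let $V_i$ be the expected reward in slots $1,\dots,n$ of the policy that follows the algorithm for $i$ blocks and uses $\pi_*$ from then on. By Fact~\ref{fact}, the regret is $V_0-V_I$.

The policies behind $V_{i-1}$ and $V_i$ act identically unless block $i$ is wrong. Condition on a history of the first $i-1$ blocks after which it is wrong. Let $m$ be the number of slots left, and let $k=\min(K_i,m)\le G(n)$. By \eqref{transient}, the expected reward in those $m$ slots is at most $mU_*+C$ for the first policy, and at least $(kU_\circ-C)+((m-k)U_*-C)$ for the second. So
\[
V_{i-1}-V_i\le\big(\Delta G(n)+3C\big)\Pr(\text{block $i$ is wrong}).
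\]
Summing over $i\le I$ and using \eqref{count} gives \eqref{explicit}. This is the theorem, with
\[
Z_1=\frac{16L}{\Delta},\qquad Z_2=\frac{48LC}{\Delta^2},\qquad Z_3=\Delta(D+2),\qquad Z_4=3C(D+2).
\]
Rearranging the list at a change of policy affects no step, because \eqref{transient} holds from every state. \done

\noindent\textbf{Proof of Theorem~\ref{main} for the remaining matrices.}
If $\lambda=0$, every policy has expected reward $p_{01}$ in each slot after the first, so $R\le1$.

If $\bP$ has exactly one absorbing state, then $0\le\lambda<1$, and some channel is still unabsorbed in slot $t$ with probability at most $N\lambda^{t-1}$. All policies earn the same once every channel is absorbed, so $R\le N/(1-\lambda)$.

This leaves $\lambda=1$, where the channels are frozen, and $\lambda=-1$, where they flip in every slot. The argument of~\cite{DGKZ} does not cover these two matrices, since the long-run reward depends on the initial state. We condition on $X(1)$ and compare the algorithm with $\pi_*$. If $X(1)$ is a constant vector, or if $\lambda=1$ and $X(1)=101$, the two earn the same in every slot.

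The other states form a set of at most six elements. It is closed under both policies, and also under rearrangement when $\lambda=-1$. On this set each policy acts as a deterministic map, whose cycles are all listed below.
\begin{center}
\begin{tabular}{rc|lc|lc}
$\lambda$ & $N$ & cycles of $\pi_1$ & $U_1$ & cycles of $\pi_2$ & $U_2$\\ \hline
$1$ & $2$ & $(10)$ & $1$ & $(01)$ & $0$\\
$1$ & $3$ & $(100)$, $(110)$ & $1$ & $(011)$, $(001,010)$ & $0$\\
$-1$ & $2$ & $(01)$ & $0$ & $(10)$ & $1$\\
$-1$ & $3$ & $(011,001,101,010)$ & $1/4$ & $(100,110)$ & $1$
\end{tabular}
\end{center}
Here $U_j$ is the mean reward on each cycle of $\pi_j$. A finite trajectory consists of complete cycles and at most six other slots, so \eqref{transient} holds on this set with $C=6$. In every row $\Delta>0$. The proof for regular $\bP$ used Lemma~\ref{chain} only through these two properties, so \eqref{explicit} holds again. \done

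\end{document}
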